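\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }

\title{Quadratically Regularized Optimal Transport:\\ isolated droplets and a logarithmic threshold for spectral convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small the regularisation can be in the transport graph studied by \citet{MZ}. We work with the exact optimal plan for $N$ independent uniform points on a closed connected manifold of dimension $d\ge2$, and measure the regularisation by the typical number $k$ of neighbours. There are constants $0<c_d^-\le c_d<1$ with the following properties when $k\sim c\log N$. If $c<c_d^-$, the graph has polynomially many components with high probability. If $c>c_d$, the eigenvalues of its Laplacian converge to those of the Laplace--Beltrami operator. A constant potential needs $c\ge1$, so the exact potentials are strictly better in every dimension, but only by a bounded factor. For all sufficiently large $d$ we prove that $c_d^-=c_d$, so that the threshold is sharp. As $d\to\infty$, it converges to the root $0.1354\ldots$ of $2c(1+\log(2/c))=1$. The obstruction is a small dense droplet of points that transports only to itself.
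\end{abstract}

\section{Introduction and main results}

\subsection{The quadratically regularised transport graph}

Let $\MC\subset\R^p$ be a smooth, closed, connected submanifold of dimension $d\ge2$. Let $P$ be its normalised volume measure and let $X_1,X_2,\ldots$ be independent with law $P$. The quadratically regularised optimal transport (QOT) plan $\pi^\star$ minimises
\[
\frac12\sum_{i,j\le N}|X_i-X_j|^2\pi_{ij}+\frac\eps2\sum_{i,j\le N}\pi_{ij}^2
\]
among nonnegative matrices whose rows and columns sum to $1/N$. Diagonal entries are allowed. By duality \citep{LMM}, there is a vector $u^\star$ such that the symmetric bistochastic matrix $W=N\pi^\star$ is given by
\[
W_{ij}=\frac N\eps\Big[u_i^\star+u_j^\star-\frac12|X_i-X_j|^2\Big]_+ .
\]

Let $\omega_d$ be the volume of the unit ball of $\R^d$. We replace $\eps=\eps_N$ by a bandwidth $h$ and a number of neighbours $k$, defined by
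\begin{equation}\label{eq:param}
h^{d+2}=\frac{(d+2)\vol(\MC)\,\eps}{\omega_dN^2},\qquad k=\frac{N\omega_dh^d}{\vol(\MC)}.
\end{equation}
Throughout we assume that $k\to\infty$ and $h\to0$, which is the same as $N^{1-2/d}\ll\eps\ll N^2$. The discrete Laplace operator is
\[
L_N=\frac{2(d+4)}{h^2}(I-W).
\]
We write $\Lambda_j(\cdot)$ for the $j$-th smallest eigenvalue, counted with multiplicity. For $\eta\ge0$, the graph $G_N(\eta)$ joins $i$ and $j$ when $kW_{ij}>\eta$. Thus $G_N(0)$ is the support of the plan.

\subsection{Earlier work}

\citet{MZS} proposed $W$ as a neighbourhood graph and asked whether its Laplacian approximates the Laplace--Beltrami operator $\Delta$. \citet{MZ} found that a constant potential, equal to $h^2/4$ in our normalisation, satisfies the marginal constraints asymptotically in expectation when $N^{1-2/d}\ll\eps\ll N^2$. For this first order plan they proved a pointwise limit theorem when $\eps\gg N$, and they discussed spectral convergence on the basis of \citet{GGHS}. They also suggested that the exact potential gains from adapting to the data. The operator limit in \citet{ZMMS} again concerns the first order plan.

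The support of the first order plan is the geometric graph of radius $h$. It has isolated vertices with high probability when $\limsup k/\log N<1$ \citep{Pen}. Spectral results for geometric graphs below connectivity, such as those of \citet{AV}, are set on the percolation cluster.

For exact QOT plans, the width of the support is now well understood \citep{WX,GGK,GN}. These estimates do not decide whether the support of an empirical plan is connected, and we know of no earlier result locating that transition on a manifold. The closest analogue is the critical constant for planar nearest neighbour graphs of \citet{BBSW09}. From that literature we take the idea of pricing local configurations by their entropy, and the picture of a cluster inside an empty annulus \citep{XK,BBSW05}. Two features of nearest neighbour graphs are missing here. The potential solves a global nonlinear system, and discrete QOT supports need not be monotone in $\eps$ \citep{GNR}.

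\subsection{Main contributions and outline}

Section~\ref{sec:cont} defines constants $c_d^-\le c_d$ through an entropy minimisation on $\R^d$. They depend on $\MC$ only through $d$. We prove the following in the setting above.
\begin{enumerate}
\item \emph{A lower bound} (Theorem~\ref{thm:lower}). If $\limsup k/\log N<c_d^-$, then with high probability $L_N$ has at least $N^\gamma$ zero eigenvalues, for some $\gamma>0$.
\item \emph{Convergence} (Theorem~\ref{thm:upper}). If $\liminf k/\log N>c_d$, then $\Lambda_j(L_N)\to\Lambda_j(-\Delta)$ in probability for every $j$.
\item \emph{The constants} (Theorems~\ref{thm:const} and~\ref{thm:high}). For every $d\ge2$ we have $0<c_d^-\le c_d<1$. For all sufficiently large $d$ we have $c_d^-=c_d$. As $d\to\infty$, $c_d\to c_*=0.1354\ldots$.
\end{enumerate}
Spectral convergence therefore cannot be extended to the whole range $\eps\gg N^{1-2/d}$, even with exact potentials. For large $d$ it starts sharply at
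\[
\eps=\frac1{d+2}\Big(\frac{\vol(\MC)}{\omega_d}\Big)^{2/d}N^{1-2/d}\,(c_d\log N)^{1+2/d},
\]
and this is the correct order for every $d\ge2$. The results also quantify the adaptivity suggested by \citet{MZ}. If $k\sim c\log N$ with $c_d<c<1$, the exact plan recovers the spectrum while the first order plan is disconnected. The saving in the number of edges needed for connectivity tends to a factor $1/c_*=7.385\ldots$ as $d\to\infty$.

For the finitely many remaining dimensions we do not prove that $c_d^-=c_d$, and we do not make their range explicit. In every dimension, however, $c_d$ is the exact threshold for connectivity that survives the deletion of entries of size $o(1/k)$. Typical nonzero entries have order $1/k$.

Section~\ref{sec:disc} identifies the local limits of the sample and of its exact potentials. Section~\ref{sec:lap} contains the two results on $L_N$, and Section~\ref{sec:high} treats large $d$.

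\subsection{Notation}

We regard $\R^d$ as the span of the first $d$ coordinates of $\R^p$. Balls $B(x,r)$ are open and Euclidean. Let $\lambda$ be Lebesgue measure on $\R^d$ divided by $\omega_d$, and set
\[
\tau=\int[1-|x|^2]_+\dd\lambda(x)=\frac2{d+2}.
\]
For a function $v$ we write
\[
q_v(x,y)=v(x)+v(y)-|x-y|^2,\qquad K_v=[q_v]_+.
\]
Measures are Radon measures, and they converge vaguely. The entropy of $\mu=\rho\lambda$ is
\begin{equation}\label{eq:dual}
H(\mu)=\int(\rho\log\rho-\rho+1)\dd\lambda=\sup_{f\in C_c(\R^p)}\Big\{\int f\dd\mu-\int(e^f-1)\dd\lambda\Big\}.
\end{equation}
The second expression is the standard dual formula. It equals $+\infty$ if $\mu\not\ll\lambda$, and it shows that $H$ is lower semicontinuous. If $0<\lambda(Q)<\infty$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int_Q(\rho\log\rho-\rho+1)\dd\lambda\ge\mu(Q)\log\frac{\mu(Q)}{\lambda(Q)}-\mu(Q)+\lambda(Q)\ge0 .
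\end{equation}
We use the Brunn--Minkowski inequality in the form $\lambda(Q+B(0,r))^{1/d}\ge\lambda(Q)^{1/d}+r$, for nonempty Borel sets $Q\subset\R^d$.

\section{Potentials and splittings in the continuous case}\label{sec:cont}

\subsection{Potentials of measures with finite entropy}

A \emph{potential} of a measure $\mu\ne0$ is a bounded continuous function $v$ on $\spt\mu$ such that
\begin{equation}\label{eq:pot}
\int K_v(x,y)\dd\mu(y)=\tau
\end{equation}
for all $x\in\spt\mu$. At any other $x\in\R^p$, equation \eqref{eq:pot} determines a unique value $v(x)$, and we always extend $v$ in this way. The constant $1/2$ is a potential of $\lambda$. Finitely supported measures have potentials, by Lagrange duality. We put $S_x=\{y\in\spt\mu:q_v(x,y)>0\}$. Part (i) of the next lemma is Lemma~2.2 of \citet{WX}.

\begin{lem}\label{lem:basic}
Let $v$ be a potential of $\mu$. For all $x\in\R^p$ and $r>0$:
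\begin{enumerate}
\item[(i)] $\phi=|\cdot|^2-v$ is convex, so that $q_v(x,\cdot)$ is concave;
\item[(ii)] $v(x)\ge\tau/(2\mu(S_x))>0$;
\item[(iii)] $v(x)\le r^2+\tau/\mu(B(x,r))$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $q_v(x,y)=2\langle x,y\rangle-\phi(x)-\phi(y)$. The epigraph of $\phi$ is the set on which the convex function $(x,t)\mapsto\int[2\langle x,y\rangle-t-\phi(y)]_+\dd\mu(y)$ is at most $\tau$. This proves (i).

For (ii), translate so that $x=0$. Put $S=S_0$ and $D=\mu(S)\in(0,\infty)$. Equation \eqref{eq:pot} at $0$ reads $\int_S\phi\dd\mu=Dv(0)-\tau$. Integrating \eqref{eq:pot} over $S$ gives
\[
\tau D\ge\iint_{S\times S}q_v\dd\mu\dd\mu=2\Big|\int_Sy\dd\mu\Big|^2-2D\int_S\phi\dd\mu\ge2D\big(\tau-Dv(0)\big),
\]
which is (ii). Since $v>0$, we have $K_v(x,\cdot)\ge v(x)-r^2$ on $B(x,r)$, and (iii) follows.
\end{proof}

Fix $J<\infty$. By \eqref{eq:jensen}, there is $R=R(d,J)$ such that
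\begin{equation}\label{eq:balls}
R^d/2\le\mu(B(x,R))\le2R^d\qquad\text{whenever }H(\mu)\le J\text{ and }x\in\R^d .
\end{equation}
In particular $\{H\le J\}$ is compact. By Lemma~\ref{lem:basic}, potentials of such measures are bounded above on $\R^d$ by $M=R^2+2\tau R^{-d}$, and hence bounded below by a positive constant. Set $R_0=2\sqrt M$.

We call a sequence of measures $\mu_n$ on $\R^p$, with potentials $v_n$, \emph{flat} if
\[
\dist(y_n,\R^d)=o(1+|y_n|)
\]
whenever, along a subsequence, $x_n$ is bounded, $y_n\in\spt\mu_n$ and $q_{v_n}(x_n,y_n)>0$. Every sequence of measures on $\R^d$ is flat.

\begin{lem}\label{lem:stab}
A measure $\mu$ with $H(\mu)\le J$ has a unique potential $v$. Suppose that $\mu_n\to\mu$ is a flat sequence and that $x_n\to x\in\R^d$. Then $v_n(x_n)\to v(x)$. Moreover, for large $n$, $K_{v_n}(x_n,\cdot)$ vanishes on $\spt\mu_n\setminus B(x_n,R_0)$.
\end{lem}

\begin{proof}
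\step{Step 1: Compactness.}
By Lemma~\ref{lem:basic} and \eqref{eq:balls}, the convex functions $|\cdot|^2-v_n$ are locally uniformly bounded on $\R^p$. So every subsequence of $(v_n)$ has a further subsequence converging locally uniformly to some $\bar v$, and $0\le\bar v\le M$ on $\R^d$.

Suppose that, along this subsequence, infinitely many $n$ admit $y_n\in\spt\mu_n$ with $|y_n-x_n|\ge R_0$ and $q_{v_n}(x_n,y_n)>0$. By flatness, the unit vectors $w_n=(y_n-x_n)/|y_n-x_n|$ accumulate at some $w\in\R^d$. The concave function $q_{v_n}(x_n,\cdot)$ is positive at $x_n$ and at $y_n$, hence at $x_n+R_0w_n$. In the limit,
\[
0\le q_{\bar v}(x,x+R_0w)\le2M-R_0^2<0 .
\]
This contradiction proves the last assertion. We can therefore pass to the limit in \eqref{eq:pot} at each $x\in\R^d$, and $\bar v$ agrees on $\R^d$ with a potential of $\mu$. Taking finitely supported $\mu_n$ on $\R^d$ proves existence.

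\step{Step 2: Uniqueness.}
Let $v,v'$ be potentials of $\mu$ and let $\delta=\sup_{\R^d}|v-v'|$. Translate $(\mu,v,v')$ along a maximising sequence, and use Step~1 and the compactness of $\{H\le J\}$. This reduces the problem to the case where the supremum is attained, say $v(x)-v'(x)=\delta$.

Then $K_v(x,\cdot)\ge K_{v'}(x,\cdot)$ on $\R^d$. Both sides have integral $\tau$, so they agree on $\spt\mu$. Any $y\in S_x$ thus satisfies $v'(y)-v(y)=\delta$. The same argument at $y$ shows that $K_v(y,\cdot)=K_{v'}(y,\cdot)$ on $\spt\mu$. Evaluating at $y$ and using positivity gives $2v(y)=2v'(y)$. Hence $\delta=0$. Convergence of the whole sequence $v_n(x_n)$ follows.
\end{proof}

If $H(\mu)<\infty$ and $|x_n|\to\infty$ in $\R^d$, then $\mu(\cdot+x_n)\to\lambda$. Consequently
\begin{equation}\label{eq:infty}
v(x)\to\tfrac12\quad\text{and}\quad\dist(x,\spt\mu)\to0\qquad\text{as }|x|\to\infty\text{ in }\R^d .
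\end{equation}

\subsection{The critical constants}

A \emph{splitting} is a pair $(\alpha,\beta)$ of nonzero measures such that $\mu=\alpha+\beta$ has finite entropy and its potential satisfies
\[
q_v\le0\quad\text{on }A\times\Omega,\qquad\text{where }A=\spt\alpha,\ \ \Omega=\spt\beta .
\]
It is \emph{strict} if $q_v<0$ on $A\times\Omega$. We define
\[
\frac1{c_d}=\inf_{\text{splittings}}H(\alpha+\beta),\qquad\frac1{c_d^-}=\inf_{\text{strict splittings}}H(\alpha+\beta).
\]

In a splitting, $A$ and $\Omega$ are at positive distance, and $v$ restricts to potentials of $\alpha$ and $\beta$. By \eqref{eq:infty}, the open $1/4$-neighbourhoods of $A$ and $\Omega$ partition the exterior of a large ball. That exterior is connected because $d\ge2$, so one of the two supports is compact. \emph{We always take it to be $A$.}

Conversely, suppose that $H(\alpha+\beta)<\infty$ and that $\alpha,\beta$ have potentials with
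\begin{equation}\label{eq:glue}
v_\alpha(x)+v_\beta(y)<|x-y|^2\qquad\text{on }A\times\Omega .
\end{equation}
Then the supports are disjoint, and the two functions glue to the potential of $\alpha+\beta$. So $(\alpha,\beta)$ is a strict splitting.

\begin{lem}[Droplets]\label{lem:drop}
Let $s,\kappa,b>0$ with $s^2\le\kappa$, and put $m=\tau/(2\kappa)$. Let $\alpha$ be the uniform measure of mass $m$ on $B(0,s)\cap\R^d$, and let $\beta$ be the restriction of $\lambda$ to $\{|y|\ge b\}$. Then $M_\beta:=\sup_\Omega v_\beta\le2^{2/(d+2)}$. If $b>s+\sqrt{s^2+\kappa+M_\beta}$, then $(\alpha,\beta)$ is a strict splitting, and
\[
H(\alpha+\beta)=b^d+m\log(m/s^d)-m .
\]
\end{lem}

\begin{proof}
Each $y\in\Omega$ lies on the boundary of a half-space contained in $\Omega$. Since $v_\beta>0$,
\[
\tau\ge\frac12\int[v_\beta(y)-|z|^2]_+\dd\lambda(z)=\frac\tau2\,v_\beta(y)^{(d+2)/2}.
\]
The function $v_\alpha(x)=|x|^2+\kappa$ has $q_{v_\alpha}(x,y)=2\kappa+2\langle x,y\rangle\ge0$ on $A\times A$. The $\alpha$-integral in $y$ is $2\kappa m=\tau$, so $v_\alpha$ is a potential of $\alpha$. The condition on $b$ gives \eqref{eq:glue}, and the entropy is read off from the density.
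\end{proof}

\begin{lem}[Chains]\label{lem:chain}
Let $\mu_n\to\mu$ be a flat sequence, where $H(\mu)<\infty$ and $\mu$ admits no splitting. Let $x_n\to x$ and $y_n\to y$, with $x,y\in\R^d$. Then there are $l\ge2$ and $\eta>0$ such that, writing $z_0=x_n$ and $z_l=y_n$,
\[
\liminf_n\ \mu_n^{\otimes(l-1)}\big\{(z_1,\ldots,z_{l-1}):K_{v_n}(z_{a-1},z_a)>\eta\text{ for }1\le a\le l\big\}>0 .
\]
\end{lem}

\begin{proof}
Join two points of $\spt\mu$ when $q_v>0$. Since $q_v$ is continuous and positive on the diagonal, the components of this graph are relatively open, and hence closed. If there were several, restricting $\mu$ to one of them and to its complement would give a splitting. So the graph is connected.

As $S_x$ and $S_y$ are nonempty, there is a finite chain from $x$ to $y$ with interior points in $\spt\mu$ and with $K_v>2\eta>0$ on every link. By Lemma~\ref{lem:stab}, for large $n$ we have $K_{v_n}>\eta$ between small fixed balls around consecutive points. The balls around the interior points have $\mu_n$-mass bounded away from zero.
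\end{proof}

\begin{thm}\label{thm:const}
For every $d\ge2$, the infimum defining $c_d$ is attained, and $0<c_d^-\le c_d<1$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:drop} with large $b$ gives $c_d^->0$, and $c_d^-\le c_d$ by definition.

\step{Step 1: Attainment.}
Take a minimising sequence $(\alpha_n,\beta_n)$. By \eqref{eq:balls}, the $R$-neighbourhoods of the two supports cover $\R^d$, so they intersect. After a translation, both supports meet $B(0,R)$. A subsequence of $\alpha_n+\beta_n$ converges to some $\mu$ with $H(\mu)\le1/c_d$. If $\mu$ had no splitting, Lemma~\ref{lem:chain} would link $\spt\alpha_n$ to $\spt\beta_n$ for large $n$, which is impossible.

\step{Step 2: Every splitting has entropy larger than one.}
Put $m=\alpha(A)$, $a=\lambda(A)^{1/d}$ and $r=((d+2)m)^{-1/2}$. Lemma~\ref{lem:basic}(ii) gives $v\ge r^2$ on $A$, so $A+B(0,r)$ does not meet $\Omega$. By Brunn--Minkowski and \eqref{eq:jensen},
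\[
H(\mu)\ge\big[(a+r)^d-a^d\big]+\big[m\log(m/a^d)-m+a^d\big].
\]
The right side exceeds $r^d$, so we may assume that $r<1$, that is, $m>1/(d+2)$. Put $t=am^{-1/d}$ and $T=(a+r)m^{-1/d}$. We have $T^d-1\ge d(T-1)$ and $-\log t\ge1-t$, and one of these is strict because $T\ne t$. Hence
\[
H(\mu)\ge m\,(T^d-1-d\log t)>dm(T-t)=\frac{d\,m^{1/2-1/d}}{\sqrt{d+2}}\ge d\,(d+2)^{1/d-1}\ge1 .
\]
The last inequality says that $(1+2/d)^d\le d+2$. This is checked directly for $2\le d\le5$, and follows from $e^2<8$ for $d\ge6$. With Step~1, we obtain $c_d<1$.
\end{proof}

\begin{rmk}[Surfaces]
For $d=2$, Lemma~\ref{lem:drop} with $s=1/5$, $\kappa=3/4$ and $b=1.69$ gives an entropy below $3.24$. Thus $0.3<c_2^-\le c_2<1$.
\end{rmk}

\section{Local limits in the discrete case}\label{sec:disc}

Fix a Borel family of orthogonal maps $O_z$ of $\R^p$ with $O_zT_z\MC=\R^d$. The \emph{view} of the sample from $z\in\MC$ is
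\[
\mu_N^z=\frac1k\sum_{i\le N}\delta_{x_i},\qquad x_i=\frac{O_z(X_i-z)}h .
\]
By \eqref{eq:param}, the values $v(x_i)=2u_i^\star/h^2$ satisfy
\[
K_v(x_i,x_j)=\tau kW_{ij},
\]
so they define a potential of $\mu_N^z$. Since $\MC$ is smooth and compact, $\E\mu_N^z\to\lambda$ uniformly in $z$, and
\begin{equation}\label{eq:curv}
\dist(x_i,\R^d)\le Ch|x_i|^2 .
\end{equation}

\begin{lem}\label{lem:flat}
Almost surely, every sequence of views with $N\to\infty$ is flat.
\end{lem}

\begin{proof}
Almost surely, the empirical measures converge weakly to $P$. For fixed $\delta>0$ and large $N$, every ball $B(z,\delta)$ with $z\in\MC$ then contains at least $c_\delta N$ sample points. Lemma~\ref{lem:basic}(iii) with $r=2\delta/h$ gives $h^2v\le4\delta^2+o(1)$, uniformly over all atoms and over any bounded set. Hence, if $x_N$ is bounded and $y_N$ is an atom with $q_v(x_N,y_N)>0$, then $h|y_N|\to0$. Now use \eqref{eq:curv}.
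\end{proof}

The next two lemmas describe which measures occur as limits of views. They are large deviation statements of a classical type; compare \citet{DM} and \citet{BBSW09}.

\begin{lem}\label{lem:ub}
Suppose that $\liminf k/\log N>1/J$. Every sequence of sample sizes tending to infinity has a subsequence along which, almost surely:
\begin{enumerate}
\item[(A)] every sequence of views is relatively compact, and its limit points satisfy $H\le J$;
\item[(B)] there are Borel sets $\mathcal T_N\subset\MC$ with $P(\mathcal T_N)\to1$ such that $\mu_N^{z_N}\to\lambda$ whenever $z_N\in\mathcal T_N$.
\end{enumerate}
\end{lem}

\begin{proof}
For $f\in C_c(\R^p)$, independence gives
\[
\E\exp\Big(k\int f\dd\mu_N^z\Big)\le\exp\Big(k\int(e^f-1)\dd\E\mu_N^z\Big).
\]
So the event $\int f\dd\mu_N^z-\int(e^f-1)\dd\lambda>J$ has probability at most $e^{-k(J-o(1))}$, uniformly in $z$. An $h$-net of $\MC$ needs only $O(h^{-d})=O(N)$ points. The probability that the event occurs somewhere on the net is thus at most $N^{-\delta}$ for large $N$, with $\delta>0$ independent of $f$.

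Pass to a geometrically growing subsequence and apply Borel--Cantelli to a countable dense family of test functions. By \eqref{eq:dual}, this proves (A) for views from points of the net. Views from two points at distance at most $h$ differ by a rigid motion. These motions are relatively compact, and their limits preserve $\R^d$ and hence $H$. This proves (A).

Let $\mathsf d$ be a bounded metric for vague convergence and put $\delta_N=\int\mathsf d(\mu_N^z,\lambda)\dd P(z)$. The variance of $\int f\dd\mu_N^z$ is $O(1/k)$, so $\E\delta_N\to0$. Along a further subsequence, $\delta_N\to0$ almost surely. Take $\mathcal T_N=\{z:\mathsf d(\mu_N^z,\lambda)\le\sqrt{\delta_N}\}$.
\end{proof}

\begin{lem}\label{lem:lb}
Let $H(\mu)<\infty$, $c=\limsup k/\log N<\infty$ and $0<\gamma<1-cH(\mu)$. There are numbers $\ell_N\to\infty$ with $h\ell_N^2\to0$, and random $\ell_Nh$-separated sets $Z_N\subset\MC$, such that $\Prob(|Z_N|\ge N^\gamma)\to1$ and:
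\begin{enumerate}
\item[(i)] $\mu_N^{z_N}\to\mu$ whenever $z_N\in Z_N$;
\item[(ii)] for $z\in Z_N$, the orthogonal projection onto $\R^d$ of every atom of $\mu_N^z$ in $B(0,\ell_N)$ lies in $\spt\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\ell$. Partition $B(0,\ell)\cap\R^d$ into finitely many Borel sets $Q_j$ of diameter at most $1/\ell$, each contained in or disjoint from $\spt\mu$. Choose a $4\ell h$-separated subset of $\MC$ with at least $c_\ell h^{-d}=N^{1-o(1)}$ points. Call such a point $z$ successful if, for every $j$, exactly $\lfloor k\mu(Q_j)\rfloor$ atoms of $\mu_N^z$ in $B(0,2\ell)$ project into $Q_j$.

Replace the sample temporarily by a Poisson process of intensity $NP$. All these counts are then independent Poisson variables with means $(1+o(1))k\lambda(Q_j)$. By Stirling's formula and \eqref{eq:jensen}, each point is successful with probability at least
\[
e^{-k(H(\mu)+o(1))}\ge N^{-cH(\mu)-o(1)}.
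\]
For large $N$, the expected number of successes exceeds $2N^\gamma$. By Chernoff's bound, there are fewer than $N^\gamma$ with probability at most $\exp(-N^\gamma/4)$. Conditioning the process to have $N$ points multiplies this bound by $O(\sqrt N)$.

Finally, let $\ell=\ell_N$ tend to infinity so slowly that the failure probability still vanishes, $h\ell_N^2\to0$, and the number of cells is $o(k)$. Take $Z_N$ to be the set of successful points.
\end{proof}

\section{Graph Laplacians based on the exact plan}\label{sec:lap}

\subsection{The lower bound}

\begin{thm}\label{thm:lower}
Assume that $k\to\infty$, and let $c=\limsup k/\log N$.
\begin{enumerate}
\item[(a)] Suppose that $c<c_d^-$ and $0<\gamma<1-c/c_d^-$. With probability tending to one, $G_N(0)$ has at least $N^\gamma$ components, so that $\Lambda_j(L_N)=0$ for all $j\le N^\gamma$.
\item[(b)] Suppose that $c<c_d$ and $0<\gamma<1-c/c_d$. There is a deterministic sequence $\eta_N\to0$ such that $G_N(\eta_N)$ has at least $N^\gamma$ components with probability tending to one.
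\end{enumerate}
\end{thm}

\begin{proof}
Choose a splitting $\mu=\alpha+\beta$ with $\gamma<1-cH(\mu)$, strict in case (a), and apply Lemma~\ref{lem:lb}. For $z\in Z_N$, let $\mathcal A(z)$ be the set of indices whose atom lies in $B(0,\ell_N)$ and projects into $A$. Recall that $A$ is compact and at positive distance from $\Omega$. For large $N$, the sets $\mathcal A(z)$ are therefore nonempty and pairwise disjoint. Put
\[
\Theta_N=\max\{kW_{ij}:z\in Z_N,\ i\in\mathcal A(z),\ j\notin\mathcal A(z)\},
\]
with $\Theta_N=0$ if there is no such pair.

Work on the event of Lemma~\ref{lem:flat}, and consider any subsequence along which $\Theta_N>0$. Let $x_N,y_N$ be the atoms of a maximising pair in the corresponding view. Along a further subsequence, $x_N\to x\in A$. By Lemma~\ref{lem:stab}, $|y_N-x_N|<R_0$ eventually. So $y_N$ projects into $\Omega$, and we may assume that $y_N\to y\in\Omega$. Lemma~\ref{lem:stab} now gives
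\[
0<\tau\Theta_N\to q_v(x,y)\le0 .
\]
Thus $\Theta_N\to0$ almost surely, and we can choose $\eta_N\to0$ with $\Prob(\Theta_N>\eta_N)\to0$. This proves (b). For a strict splitting the display is a contradiction, so $\Theta_N=0$ eventually. This proves (a).
\end{proof}

\subsection{Connectivity and spectral convergence}

We follow the variational scheme of \citet{GS}, with a smoothing kernel chosen as in \citet{BIK}. When $k$ has order $\log N$, the sample is far from uniform at scale $h$ in some places. The additional ingredient is a Poincar\'e inequality that holds in those places too.

\begin{thm}\label{thm:upper}
Assume that $h\to0$ and $\liminf k/\log N>c_d$. For every nonnegative sequence $\eta_N\to0$, the graph $G_N(\eta_N)$ is connected with probability tending to one. Moreover, for every $j$,
\[
\Lambda_j(L_N)\longrightarrow\Lambda_j(-\Delta)\qquad\text{in probability.}
\]
\end{thm}

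\begin{proof}
Choose $J<1/c_d$ with $\liminf k/\log N>1/J$. By the subsequence criterion for convergence in probability, it suffices to work along a subsequence given by Lemma~\ref{lem:ub}. Fix a realisation for which (A), (B) and Lemma~\ref{lem:flat} hold, and for which the empirical measures converge to $P$. No limit of views admits a splitting.

\step{Step 1: Uniform bounds and connectivity.}
For each fixed $r$ and all large $N$, uniformly in $z,i,j$,
\begin{equation}\label{eq:unif}
\mu_N^z(B(0,R))\ge\frac{R^d}4,\qquad\mu_N^z(B(0,r))\le C_r,\qquad kW_{ij}\le C\,\one\{|X_i-X_j|<R_0h\}.
\end{equation}
Indeed, a sequence of counterexamples would have a convergent subsequence of views, contradicting \eqref{eq:balls} or Lemma~\ref{lem:stab}.

Next, for each $r$ there is an integer $n$ with the following property for large $N$. If $|X_i-X_j|\le2rh$, then for some $l\le n$ there are at least $k^{l-1}/n$ walks of length $l$ from $i$ to $j$ in $G_N(1/n)$, loops being allowed. Otherwise we could choose a counterexample for each $n$, with $N\to\infty$. A limit of the views from $X_i$ would then contradict Lemma~\ref{lem:chain}.

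The balls $B(X_i,Rh)$ cover the connected manifold $\MC$, so the case $r=R$ proves the connectivity statement. For general $r$ we obtain
\begin{equation}\label{eq:paths}
\sum_{l\le n}(W^l)_{ij}\ge\frac{n^{-n-1}}k\qquad\text{whenever }|X_i-X_j|\le2rh .
\end{equation}

\step{Step 2: A local Poincar\'e inequality.}
For $f\in\R^N$, put $\|f\|_N^2=N^{-1}\sum_if_i^2$ and
\[
\mathcal E_N(f)=\frac1Nf^\top L_Nf=\frac{d+4}{Nh^2}\sum_{i,j}W_{ij}(f_i-f_j)^2 .
\]
Fix a smooth, radial, compactly supported $\theta\ge0$ on $\R^d$, positive on the closure of $B(0,R)$, with $\int\theta\dd\lambda=1$. Let
\[
\psi(x)=\frac{(d+2)(d+4)}8\,[1-|x|^2]_+^2,\qquad\chi=\theta*\psi,
\]
where convolution is with respect to $\lambda$. Then $\int\chi\dd\lambda=1$. Extend $\theta$ and $\chi$ radially to $\R^p$. Fix $r$ such that $B(0,r)$ contains the $(R_0+1)$-neighbourhood of $\spt\theta$, and let $n$ be as in \eqref{eq:paths}.

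Below, the $x_i$ are the atoms of the view from $z$. Define
\[
e(z)=\frac1{kh^2}\sum_{i,j}\theta(x_i)W_{ij}(f_i-f_j)^2,
\]
and define $e^+(z)$ in the same way, with the indicator of $B(0,r+nR_0)$ in place of $\theta$. Since $\int\theta((X_i-z)/h)\dd P(z)=(1+o(1))k/N$ uniformly in $i$,
\begin{equation}\label{eq:energy}
(d+4)\int e\dd P=(1+o(1))\,\mathcal E_N(f),\qquad\int e^+\dd P\le C\mathcal E_N(f).
\end{equation}

By \eqref{eq:unif}, $\varrho_N(z)=k^{-1}\sum_i\chi(x_i)$ lies between two positive constants. By (B), it tends to $1$ uniformly on $\mathcal T_N$. We interpolate $f$ by
\[
\tilde f(z)=\frac1{k\varrho_N(z)}\sum_i\chi(x_i)f_i,
\]
and we write $g_i=(f_i-\tilde f(z))/h$. Jensen's inequality and \eqref{eq:paths} give
\begin{equation}\label{eq:poinc}
\begin{split}
\frac1k\sum_{|x_i|<r}g_i^2&\le\frac C{k^2h^2}\sum_{|x_i|,|x_j|<r}(f_i-f_j)^2\\
&\le\frac C{kh^2}\sum_{l\le n}\sum_{|x_i|<r}\sum_j(W^l)_{ij}(f_i-f_j)^2\le Ce^+(z).
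\end{split}
\end{equation}
For the last inequality, apply Cauchy--Schwarz along each walk, and use that $W$ is bistochastic with steps shorter than $R_0h$.

Identify $T_z\MC$ with $\R^d$ through $O_z$. For a unit vector $w\in\R^d$,
\begin{equation}\label{eq:grad}
\partial_w\tilde f(z)=-\frac1{k\varrho_N(z)}\sum_i\partial_w\chi(x_i)\,g_i .
\end{equation}
By \eqref{eq:poinc}, $|\nabla\tilde f|^2\le Ce^+$ on all of $\MC$. Also,
\[
\frac1k\sum_i\chi(x_i)f_i^2=\varrho_N\tilde f^2+\frac{h^2}k\sum_i\chi(x_i)g_i^2 .
\]
Integrating these two relations, we find
\begin{equation}\label{eq:H1}
\int|\nabla\tilde f|^2\dd P\le C\mathcal E_N(f),\qquad(1+o(1))\|f\|_N^2=\int\varrho_N\tilde f^2\dd P+O\big(h^2\mathcal E_N(f)\big).
\end{equation}

\step{Step 3: The sharp constant at typical points.}
Let $z\in\mathcal T_N$. By the symmetry of $W$,
\[
T:=\frac1k\sum_{i,j}\theta(x_i)W_{ij}(g_j-g_i)\langle x_j-x_i,w\rangle=-\frac1k\sum_{|x_i|<r}g_i\zeta_i,
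\]
where $\zeta_i=\sum_j(\theta(x_i)+\theta(x_j))W_{ij}\langle x_j-x_i,w\rangle$. By (B) and Lemma~\ref{lem:stab}, the potentials converge locally to $1/2$. Note that $\nabla\psi(x)=-(d+4)\tau^{-1}x[1-|x|^2]_+$. Hence, uniformly in $z\in\mathcal T_N$, $w$ and $|x_i|<r$,
\[
\zeta_i=\frac{\partial_w\chi(x_i)}{d+4}+o(1),\qquad\sum_jW_{ij}\langle x_j-x_i,w\rangle^2=\frac1{d+4}+o(1).
\]
The first relation, with \eqref{eq:poinc} and \eqref{eq:grad}, gives $\partial_w\tilde f(z)=(d+4)T+o(1)\sqrt{e^+(z)}$. The second, with Cauchy--Schwarz, gives $T^2\le(1+o(1))e(z)/(d+4)$. So $|\nabla\tilde f|^2\le(d+4)e+o(1)e^+$ on $\mathcal T_N$. By \eqref{eq:energy}, uniformly in $f$,
\begin{equation}\label{eq:sharp}
\int_{\mathcal T_N}|\nabla\tilde f|^2\dd P\le(1+o(1))\,\mathcal E_N(f).
\end{equation}

\step{Step 4: Eigenvalues.}
Let $f_i=F(X_i)$ with $F$ smooth. Then $e$ is bounded, and $(d+4)e-|\nabla F|^2\to0$ uniformly on $\mathcal T_N$. Thus $\mathcal E_N(f)\to\int|\nabla F|^2\dd P$ and $\|f\|_N\to\|F\|_{L^2(P)}$. Applying this to the span of the first $j$ eigenfunctions, the min-max principle gives $\limsup\Lambda_j(L_N)\le\Lambda_j(-\Delta)$.

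Conversely, suppose that $\|f^N\|_N$ and $\mathcal E_N(f^N)$ are bounded. By \eqref{eq:H1}, a subsequence of $\tilde f^N$ converges to some $F$, weakly in $H^1$ and strongly in $L^2$, and $\|f^N\|_N\to\|F\|_{L^2(P)}$. Since $P(\mathcal T_N)\to1$, the fields $\one_{\mathcal T_N}\nabla\tilde f^N$ also converge weakly to $\nabla F$. Then \eqref{eq:sharp} gives $\int|\nabla F|^2\dd P\le\liminf\mathcal E_N(f^N)$.

Apply this to the first $j$ orthonormal eigenvectors of $L_N$ and their linear combinations, along a subsequence realising $\liminf\Lambda_j(L_N)$. The limits span a $j$-dimensional space on which the Rayleigh quotient is at most $\liminf\Lambda_j(L_N)$. The min-max principle completes the proof.
\end{proof}

\begin{rmk}[Degrees]
The bounds \eqref{eq:unif} require only $\liminf k/\log N>0$. Since the rows of $W$ sum to one, all degrees then have order $k$ with high probability. In particular, there are no isolated vertices on either side of the threshold. Sample points within distance $h$ of $\mathcal T_N$ have degree $(1+o(1))k$, by Lemma~\ref{lem:stab}. Integrating $\mu_N^z(B(0,1))$ over $z\notin\mathcal T_N$ shows that there are only $o(N)$ other points. So $k$ is the asymptotic mean degree of the exact graph.
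\end{rmk}

\section{The critical constant in large dimension}\label{sec:high}

Let $c_*=0.1354\ldots$ be the root in $(0,1)$ of $2c(1+\log(2/c))=1$, and put $s_*=c_*/2\in(0.067,0.068)$. The strictly convex function $s\mapsto4s+2c_*\log(1/s)$ has minimum value $1$, attained at $s_*$. Hence
\begin{equation}\label{eq:star}
[1-4s]_+\le2c_*\log(1/s)\quad\text{for }0<s<1,\qquad\text{with equality only at }s=s_* .
\end{equation}
In this section $C$ denotes absolute constants, and limits are taken as $d\to\infty$. We first show that bounded entropy can move the potential away from $1/2$ only on a set of polynomial volume.

\begin{lem}\label{lem:rigid}
Let $\mu=\rho\lambda$ satisfy $H(\mu)\le8$. Let $E$ be the set of $x\in\R^d$ at which at least one of the conditions
\[
x\in\spt\mu,\qquad\tfrac12\le\rho(x)\le2,\qquad|v(x)-\tfrac12|<2/d
\]
fails. Then $\lambda(E)\le Cd$ and $\sup_{\R^d}v\le\frac12+C\frac{\log d}d$.
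\end{lem}

\begin{proof}
Norms are taken with respect to $\lambda$. Put $E_0=\{\rho\notin[1/2,2]\}$. The entropy bound gives
\[
\lambda(E_0)+\mu(E_0)+\int_{E_0^c}(\rho-1)^2\dd\lambda\le C .
\]
Let $\Gamma(t)=\operatorname{sign}(t)\min\{1,[d|t|-1]_+\}$ and $g=\Gamma(v-\frac12)$. By \eqref{eq:infty}, $g$ has compact support. Write $K_0(x,y)=[1-|x-y|^2]_+$ and $\delta=v(x)+v(y)-1$.

The function $\Gamma$ is odd, nondecreasing and $d$-Lipschitz. So $g(x)+g(y)$ is zero or has the sign of $\delta$, and its modulus is at most $\min\{d|\delta|,2\}$. The difference $K_v-K_0$ is also zero or has the sign of $\delta$. Where $K_0\ge1/d$, its modulus is at least $\min\{|\delta|,1/d\}$. Therefore
\begin{equation}\label{eq:mono}
(K_v-K_0)(x,y)\,\big(g(x)+g(y)\big)\ge\frac1{2d}\big(g(x)+g(y)\big)^2\,\one\{|x-y|^2\le1-1/d\}.
\end{equation}

We integrate \eqref{eq:mono} against $\mu\otimes\mu$. By \eqref{eq:pot}, the left side becomes $2\int gU\dd\mu$, where $U(x)=\int K_0(x,y)(1-\rho(y))\dd\lambda(y)$. Write $U=U_1+U_2$, according as $y\notin E_0$ or $y\in E_0$. Young's inequality gives $\|U_1\|_2\le C\tau$, $\|U_2\|_1\le C\tau$ and $\|U\|_\infty\le C$. Separating $x\in E_0$ from $x\notin E_0$, we obtain
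\[
\Big|\int gU\dd\mu\Big|\le C+C\tau\|g\|_2 .
\]

The integral of the right side of \eqref{eq:mono} is at least
\[
\frac1{8d}\Big(\iint_{|x-y|^2\le1-1/d}\big(g(x)+g(y)\big)^2\dd\lambda\dd\lambda-8\lambda(E_0)\Big).
\]
Let $Y_1,Y_2,Y_3$, with sum zero, be the sides of a uniformly rotated equilateral triangle. Choose the side length at random so that each $Y_a$ is uniform on the ball $\{|y|^2\le1-1/d\}$. Going around the triangle with alternating signs gives $2\|g\|_2\le\sum_a\|g+g(\cdot+Y_a)\|_2$. Hence $\E\|g+g(\cdot+Y_1)\|_2^2\ge\frac49\|g\|_2^2$. The ball has measure at least $1/2$, so the double integral is at least $\frac29\|g\|_2^2$.

Together these bounds give $\|g\|_2^2\le Cd+C\|g\|_2$, and so $\|g\|_2^2\le Cd$. We have $|g|=1$ where $|v-\frac12|\ge2/d$, and almost every point outside $\spt\mu$ lies in $E_0$. Thus $\lambda(E)\le Cd$.

Finally, let $r^d=\lambda(E)+2$, so that $r^2\le1+C(\log d)/d$. For every $x\in\R^d$ we have $\mu(B(x,r)\setminus E)\ge1$. Then \eqref{eq:pot} gives $\tau\ge v(x)+\frac12-\frac2d-r^2$.
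\end{proof}

\begin{thm}\label{thm:high}
We have $c_d\to c_*$ as $d\to\infty$. Moreover, there is $d_0$ such that $c_d^-=c_d$ for all $d\ge d_0$.
\end{thm}

\begin{proof}
\step{Step 1: The cost of a droplet.}
Fix $\kappa\in[s_*^2,\frac12-2s_*)$. Then $s_*^2+\kappa+\frac12<(1-s_*)^2$, so we can fix $b$ with
\[
s_*+\sqrt{s_*^2+\kappa+\tfrac12}<b<1 .
\]
The measure $\beta$ of Lemma~\ref{lem:drop} has entropy $b^d<1$, so Lemma~\ref{lem:rigid} gives $M_\beta\le\frac12+o(1)$. For large $d$, Lemma~\ref{lem:drop} thus provides a strict splitting with $s=s_*$ and $m=1/((d+2)\kappa)$. Its entropy tends to $\kappa^{-1}\log(1/s_*)$. Letting $\kappa\uparrow\frac12-2s_*$ yields
\begin{equation}\label{eq:limsup}
\limsup\frac1{c_d}\le\limsup\frac1{c_d^-}\le\frac{2\log(1/s_*)}{1-4s_*}=\frac1{c_*}<8 .
\end{equation}

\step{Step 2: The volume of an optimal cluster.}
For large $d$, take a splitting $\mu=\alpha+\beta$ with $H(\mu)=1/c_d$. Let $E$ be as in Lemma~\ref{lem:rigid}. Two points outside $E$ at distance less than $1/2$ have $q_v>0$, so
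\[
(A\setminus E)+B(0,\tfrac12)\subset A\cup E\qquad\text{within }\R^d.
\]
If $\lambda(A\setminus E)=a^d>0$, Brunn--Minkowski gives $(a+\frac12)^d\le a^d+Cd$, and so $a^{d-1}\le C$. In every case $\lambda(A\cup E)\le Cd$.

A point of $\R^d$ outside $A\cup E$ lies in $\Omega$ and has potential larger than $\frac12-\frac2d$. For $t\ge0$, it is therefore at distance at least $(t+\frac12-\frac2d)^{1/2}$ from $A_t=\{x\in A:v(x)\ge t\}$. Since $(Cd)^{1/d}\to1$, Brunn--Minkowski gives
\begin{equation}\label{eq:level}
\lambda(A_t)^{1/d}\le1-\sqrt{t+\tfrac12}+o(1)\qquad\text{whenever }A_t\ne\emptyset .
\end{equation}
In particular, $\lambda(A)\le0.3^d$ for large $d$. Put $m=\alpha(A)$. For large $d$, Lemmas~\ref{lem:basic}(ii) and~\ref{lem:rigid} give $m\ge1/d$. Then \eqref{eq:jensen} gives $8\ge m(\log(m/\lambda(A))-1)\ge md$.

\step{Step 3: Two random points of the cluster.}
Let $\xi,\xi'$ be independent with law $\alpha/m$, and put $\sigma=\rho^{-1/d}$. The density of $\xi$ with respect to $\lambda$ is at most $d\,\sigma^{-d}$. Every sequence of dimensions has a subsequence along which $md\to\mathfrak m\in[1,8]$, $1/c_d\to I\le1/c_*$, and
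\[
\big(\sigma(\xi),\sigma(\xi'),v(\xi),v(\xi'),|\xi-\xi'|^2\big)\longrightarrow(\sigma_1,\sigma_2,v_1,v_2,D)
\]
in law on $[0,\infty]^5$. We have
\[
md\;\E\big[\log(1/\sigma(\xi))\big]_+=\int_{A\cap\{\rho\ge1\}}\rho\log\rho\dd\lambda\le H(\mu)+m .
\]
By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\mathfrak m\,\E[\log(1/\sigma_1)]_+\le I .
\end{equation}
In particular, $\sigma_1,\sigma_2>0$ almost surely. We claim that, almost surely,
\begin{equation}\label{eq:two}
\sigma_i+\sqrt{v_i+\tfrac12}\le1\quad(i=1,2),\qquad D\ge\sigma_1^2+\sigma_2^2 .
\end{equation}

Fix $a>0$ and $t\ge0$ with $a+\sqrt{t+1/2}>1$. By \eqref{eq:level},
\[
\Prob\big(\sigma(\xi)>a,\ v(\xi)\ge t\big)\le d\,a^{-d}\lambda(A_t)\to0 .
\]
Taking a union over rational $a,t$ proves the first claim.

Now fix $a,a'>0$ and $0<t<a^2+a'^2$. Then
\[
\Prob\big(\sigma(\xi)>a,\ \sigma(\xi')>a',\ |\xi-\xi'|^2<t\big)=\iint f_a(x)f_{a'}(y)\,\one\{|x-y|^2<t\}\dd\lambda\dd\lambda,
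\]
where $0\le f_a\le d\,a^{-d}$ and $\int f_a\dd\lambda\le1$, and likewise for $a'$. By the Riesz rearrangement inequality \citep[Theorem~3.7]{LL}, this integral does not decrease when $f_a$ and $f_{a'}$ are replaced by their symmetric decreasing rearrangements. A convolution of symmetric decreasing functions is symmetric decreasing. So the integral does not decrease either when we replace them, one after the other, by the uniform probability densities on the centred balls of radii $a\,d^{-1/d}$ and $a'd^{-1/d}$. For independent uniform points in these balls, the squared distance tends to $a^2+a'^2$ in probability. The displayed probability therefore tends to zero, and the second claim follows.

\step{Step 4: The limit.}
By \eqref{eq:two}, $v_i\le\frac12-2\sigma_i+\sigma_i^2$, and so $v_1+v_2-D\le1-2\sigma_1-2\sigma_2$. The constraint \eqref{eq:pot} on $A$ gives $\E K_v(\xi,\xi')=\tau/m$, and $K_v$ is uniformly bounded. Using convexity, \eqref{eq:star} and \eqref{eq:fatou}, we obtain
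\[
\frac2{\mathfrak m}=\E[v_1+v_2-D]_+\le\E[1-2\sigma_1-2\sigma_2]_+\le\E[1-4\sigma_1]_+\le2c_*\,\E\log\frac1{\sigma_1}\le\frac{2c_*I}{\mathfrak m}\le\frac2{\mathfrak m}.
\]
All of these are equalities. In particular $I=1/c_*$ for every subsequential limit, which proves that $c_d\to c_*$.

Equality also forces $\sigma_1=\sigma_2=s_*$, and then equality throughout \eqref{eq:two}. Hence, along the full sequence and in probability,
\begin{equation}\label{eq:shape}
v(\xi)\to(1-s_*)^2-\tfrac12\in(0.36,0.38),\qquad|\xi-\xi'|\to\sqrt2\,s_*<0.1,\qquad\frac\tau m\to1-4s_*>0.72 .
\end{equation}

\step{Step 5: A point adjacent to the whole cluster.}
By \eqref{eq:shape} and Fubini's theorem, for large $d$ we can choose $x_0\in A$ with $v(x_0)>0.36$ such that
\[
Q=\{y\in A:|y-x_0|<0.1,\ v(y)<0.38\}
\]
satisfies $\alpha(Q)/m\to1$. By Lemma~\ref{lem:rigid}, $v\le0.51$ on $\R^d$ for large $d$. Every $x\in A$ satisfies $\E K_v(x,\xi)=\tau/m$. So, once $d$ is large, every $x\in A$ has some $y\in Q$ with $q_v(x,y)>0.72$. Then
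\[
|x-y|^2<0.51+0.38-0.72=0.17,
\]
which gives $|x-x_0|<0.52$. Consequently $q_v(x_0,x)>0.36-0.52^2>0$ for all $x\in A$.

\step{Step 6: Making the splitting strict.}
Fix such a $d$ and translate so that $x_0=0$. For $0<t<1$, let $\alpha_t$ be $t^{-2}$ times the image of $\alpha$ under $x\mapsto tx$. The function $tx\mapsto t^2v(x)$ on $tA$ is a potential of $\alpha_t$. For $x\in A$ and $y\in\Omega$, expanding both sides verifies the identity
\[
t^2v(x)+v(y)-|tx-y|^2=t\,q_v(x,y)+(1-t)\,q_v(0,y)-t(1-t)\,q_v(0,x)-(1-t)^2v(0).
\]
The first two terms on the right are nonpositive, because $x$ and $0$ lie in $A$. The last two are negative, by Step~5. So \eqref{eq:glue} holds for $(\alpha_t,\beta)$. The supports are disjoint, and therefore
\[
H(\alpha_t+\beta)=H(\beta)+t^{-2}\Big(\int_A(\rho\log\rho-\rho)\dd\lambda+(d+2)\,m\log\frac1t\Big).
\]
This is finite and tends to $H(\mu)=1/c_d$ as $t\uparrow1$. Each $(\alpha_t,\beta)$ is a strict splitting, so $c_d^-=c_d$.
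\end{proof}

\end{document}
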